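\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Small-Gain Theorem for the Global Stability of\\ Random Deep Neural Networks in Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability of a feedback loop containing a deep neural network (DNN) is commonly certified through the Lipschitz constant of the network. Such certificates cover all initial states but are conservative. Mean-field theory predicts a larger stability region, but it only describes initial states chosen independently of the weights. In this work, we determine the threshold for global stability. We consider Gaussian DNNs of any fixed depth, with smooth bounded 1-Lipschitz activations and widths proportional to the state dimension $n$, in feedback with a stable linear plant. We prove that the small-gain theorem remains valid when the Lipschitz constant of the network is replaced by its root-mean-square gain, and the operator norm of the plant's frequency response by its normalized Frobenius norm. With probability exponentially close to one in $n$, the loop forgets every initial state under every bounded input, at an exponential rate independent of $n$. For bias-free tanh networks the condition is sharp for every plant. In particular, the Sompolinsky--Crisanti--Sommers network is globally exponentially stable for every coupling $g<1$, and large Gaussian reservoirs have the echo state property throughout the range predicted by the spectral radius rule.
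\end{abstract}

\section{Introduction}
\label{sec:introduction}
Neural networks are often operated in a loop, either as learned components of a controller or as recurrent models. The first question about such a loop is whether it is stable, and how the answer depends on the architecture. Zhou and Schoellig~\cite{zhou} posed this question for the system $\dot x=Ax+f(x)$, where $f$ is a DNN with Gaussian weights. They estimated the Lipschitz constant of $f$ in terms of width and depth, inserted the estimate in a Lyapunov condition, and measured the likelihood of stability by simulation.

Much more is now known about Lipschitz constants. They can be bounded by semidefinite programming~\cite{fazlyab}. For wide random ReLU networks without biases they are known up to an absolute factor~\cite{geuchen,dirksen}, and uniform derivative bounds are available for random tanh networks~\cite{dick}. However, even the exact Lipschitz constant does not locate the stability threshold. Consider the model of Sompolinsky, Crisanti and Sommers~\cite{scs}, $\dot x=-x+W\tanh(x)$, where $W$ has independent $\mathcal N(0,g^2/n)$ entries. The Lipschitz constant of the feedback tends to $2g$, which certifies stability for $g<1/2$. The criterion of Forti and Tesi~\cite{forti}, with the identity as diagonal weight, gives $g<1/\sqrt2$. The origin, on the other hand, is locally stable for all $g<1$. Reservoir computing has the same gap. A norm below one guarantees the echo state property~\cite{jaeger}. A spectral radius below one is the usual design rule, although it is insufficient for some matrices~\cite{yildiz}.

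Several lines of work point to $g=1$. Dynamical mean-field theory~\cite{scs} and its rigorous versions~\cite{bag,moynot} describe trajectories over bounded times, from initial states independent of $W$. Zhang, Miller and Wang~\cite{zhang} show that a random reservoir is likely to contract a given pair of states. Kac--Rice calculations count equilibria in this and related models~\cite{wainrib,fk}. None of these excludes an oscillation or a chaotic attractor that is reached only from special initial states. Those states can be adapted to the weights, and the same weights act again at every instant, so no fresh randomness is available along the trajectory.

In this work, we prove that no such attractor exists below the threshold. The result applies to any fixed depth and to general stable plants, in continuous and discrete time, and it is uniform over bounded inputs. To our knowledge, global stability up to $g=1$ is new even for the two single-matrix models above.

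\section{Preliminaries}
\label{sec:preliminaries}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The state dimension is $n$, and $|x|=\|x\|/\sqrt n$ for a vector in any layer. A DNN $f:\Rbb^n\to\Rbb^n$ with $L\ge0$ hidden layers is given by
\begin{equation}
h_0(x)=\phi_0(x),\quad h_l(x)=\phi_l\big(W_lh_{l-1}(x)+b_l\big)\ \ (1\le l\le L),\quad f(x)=W_{L+1}h_L(x).
\label{eqn:dnn}
\end{equation}
The activations act element-wise. The matrices $W_l\in\Rbb^{n_l\times n_{l-1}}$, with $n_0=n_{L+1}=n$, are independent and have independent $\mathcal N(0,\sigma_l^2)$ entries. The usual feedforward DNN has $\phi_0$ equal to the identity. The usual recurrent network has $L=0$ and $\phi_0=\tanh$.

We place $f$ in one of the loops
\begin{equation}
\dot x=Ax+f(x)+Bu\qquad\text{or}\qquad x(t+1)=Ax(t)+f(x(t))+Bu(t).
\label{eqn:loop}
\end{equation}
An \emph{input} is a measurable function $u$ with entries in $[-1,1]$. An output bias can be included in $Bu$. The matrices $A,B$ and the biases are deterministic. For a decay rate $\alpha\ge0$ and a constant $\Lambda\ge1$, we assume the following.
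\begin{itemize}
\item[(A1)] \emph{Architecture:} $n/\Lambda\le n_l\le\Lambda n$, $\ \sigma_l\sqrt{n_l}\le\Lambda$ and $|b_l|\le\Lambda$.
\item[(A2)] \emph{Activations:} each $\phi_l:\Rbb\to\Rbb$ is 1-Lipschitz, has a $\Lambda$-Lipschitz derivative, and has $\phi_l(0)\in[-\Lambda,\Lambda]$. The last activation $\phi_L$ is bounded by $\Lambda$.
\item[(A3)] \emph{Plant:} $\|A\|\le\Lambda$, and $\|e^{tA}\|$ (in discrete time, $\|A^t\|$) is at most $\Lambda e^{-(\alpha+1/\Lambda)t}$ for $t\ge0$. The matrix $B$ has at most $\Lambda$ columns, each with $|\cdot|\le\Lambda$.
\end{itemize}
The matrix $A$ need not be normal. Admissible activations include tanh, sigmoid, arctan and sine.

\section{Root-Mean-Square Gain as a Measure of Stability}
\label{sec:main}
This section states the results and explains the argument. Complete proofs are in the appendices.

\subsection{Worst-Case and Root-Mean-Square Gains}
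In continuous time, the classical small-gain theorem~\cite{zames} gives stability when
\begin{equation}
\operatorname{Lip}(f)\,\sup_{\omega\in\Rbb}\|(i\omega I-A)^{-1}\|<1.
\label{eqn:classical}
\end{equation}
Both factors are worst cases over directions. We replace them by averages over directions:
\begin{equation}
g=\prod_{l=1}^{L+1}g_l,\quad g_l=\sigma_l\sqrt{n_l},\qquad\qquad
\gamma_\alpha=\sup_{s}\frac{\|(sI-A)^{-1}\|_F}{\sqrt n}.
\label{eqn:gains}
\end{equation}
The supremum is over the line $\operatorname{Re}s=-\alpha$ in continuous time and over the circle of radius $e^{-\alpha}$ about zero in discrete time. For \emph{fixed} $x,x'$ we have $\Ebb|f(x)-f(x')|^2\le g^2|x-x'|^2$, and we call $g$ the root-mean-square gain. The normalized Frobenius norm in~\eqref{eqn:gains} is familiar from the linear theory, where it describes the spectrum of $A$ plus a matrix with independent entries~\cite{ahmadian,bordenave}.

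\subsection{The Threshold for Global Stability}
\subsubsection{Sufficiency}
\begin{theorem}[Small-Gain Theorem for Gaussian Random DNNs]
\label{thm:main}
Fix $L,\Lambda,\alpha$, a number $\theta<1$ and a radius $R\ge1$. There are $C,c>0$, depending only on these parameters, with the following property. Suppose that (A1)--(A3) hold and
\[
g\,\gamma_\alpha\le\theta .
\]
Then, with probability at least $1-Ce^{-cn}$, for every input $u$ and every two solutions $x,x'$ of~\eqref{eqn:loop} with this input, with $x(0)\in\Rbb^n$ arbitrary and $|x'(0)|\le R$,
\begin{equation}
|x(t)-x'(t)|\le Ce^{-(\alpha+c)t}\,|x(0)-x'(0)|\qquad\text{for all }t\ge0 .
\label{eqn:main}
\end{equation}
\end{theorem}

The event in Theorem~\ref{thm:main} concerns the weights alone. The initial states and the input may be chosen after seeing them. For a constant input, Brouwer's theorem gives an equilibrium in a ball whose radius depends only on $\Lambda$, provided $\|W_{L+1}\|$ has its usual size. Taking $R$ to be that radius shows that the equilibrium is unique and globally exponentially stable.

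\subsubsection{Necessity}
The constant one cannot be improved, whatever the plant.

\begin{theorem}[Sharpness for Every Plant]
\label{thm:sharp}
Assume (A1)--(A3) with $\alpha=0$. Let $b_l=0$, $\phi_l(0)=0$ and $\phi_l'(0)=1$ for all $l$. Suppose that $g\gamma_0\ge1$. Then, for any fixed $C,c>0$, the probability that~\eqref{eqn:main} holds for $u=0$, $x'=0$ and all $x(0)$ in some neighborhood of zero tends to zero as $n\to\infty$.
\end{theorem}

For bias-free tanh networks, $g\gamma_0=1$ is therefore the threshold for both local and global exponential stability with dimension-free constants.

\subsubsection{Outline of the Proof}
A trajectory computed from a fixed initial state applies each weight matrix to only a few vectors. On their span the matrix acts with its root-mean-square gain, except with probability $e^{-cn}$. This is too weak for a union bound over initial states, and the probability does not improve with the length of the trajectory. We overcome this in four steps.
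\begin{enumerate}
\item Along \emph{every} trajectory, a random perturbation decays under the linearized dynamics. As a result, each trajectory is followed closely by a set of noisy trajectories of large measure.
\item A first-moment bound then confines atypical behavior of the weights to a subspace whose dimension is independent of the time horizon. Every trajectory must therefore nearly return to an earlier state within a bounded time.
\item For a trajectory that nearly returns, the starting point is almost determined by the outputs of the network along it. Summing over starting points now costs almost nothing, and the probability $e^{-cn}$ suffices. All trajectories approach one reference trajectory.
\item Near the reference trajectory there are few possible Jacobians. A union bound over them gives exact contraction.
\end{enumerate}
We borrow several ideas. Gaussian conditioning is used as in~\cite{bolthausen}. Step~1 uses a discrete Girsanov transformation. Step~2 adapts the determining-modes argument of Foias and Prodi~\cite{foias}. Step~3 plays the role, for approximate cycles, that the Kac--Rice formula plays for equilibria in~\cite{wainrib,fk}.

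\subsubsection{Differences Compared to Other Stability Criteria}
\begin{itemize}
\item \emph{No loss with depth:} The spectral-norm estimate of~\cite{zhou} is $\prod_l\sigma_l(\sqrt{n_l}+\sqrt{n_{l-1}})$, which is at least $2^{L+1}g$. Theorem~\ref{thm:main} removes this exponential factor from the stability condition.
\item \emph{No loss from a few slow modes:} One slow mode of the plant can determine the operator norm in~\eqref{eqn:classical}. In $\gamma_\alpha^2$, each singular direction has weight $1/n$.
\item \emph{A worst-case conclusion:} Unlike a mean-field limit, the estimate~\eqref{eqn:main} holds at finite $n$, for all times and for all initial states.
\end{itemize}

\section{Examples}
\label{sec:examples}
Table~\ref{tab:thresholds} compares the conditions for three standard loops.

\begin{table}[h]
\centering
\caption{Sufficient conditions for global stability as $n\to\infty$, with tanh activations and equal widths.}
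\small
\begin{tabular}{lcc}
\hline\hline
Loop & Spectral norms & Theorem~\ref{thm:main} (sharp)\\\hline
$\dot x=-x+W\tanh(x)$ & $g<1/2$ & $g<1$\\
$r(t+1)=\tanh(Wr(t)+Bu(t))$ & $g<1/2$ & $g<1$\\
$\dot x=-x+f(x)$, $L$ hidden layers & $g<2^{-(L+1)}$ & $g<1$\\\hline\hline
\end{tabular}
\label{tab:thresholds}
\end{table}

\subsection{Recurrent Networks}
For the model of~\cite{scs}, we have $A=-I$ and $\gamma_\alpha=1/(1-\alpha)$. If $g<1$, then with exponentially high probability every solution tends to zero, at any prescribed rate below $1-g$. If $g>1$, the circular law shows that the origin is unstable with probability tending to one.

For a reservoir, the variable $x(t+1)=Wr(t)+Bu(t)$ satisfies the discrete loop with $A=0$, so that $\gamma_\alpha=e^\alpha$. Fix $g<g'<1$. With exponentially high probability, any two state sequences with the same input satisfy
\[
\|r(t)-r'(t)\|\le C(g')^t\|r(0)-r'(0)\|.
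\]
This is the echo state property, simultaneously for all inputs. The spectral radius of $W$ tends to $g$, so the spectral radius rule is valid for large Gaussian reservoirs with a fixed number of input channels. The same inequality bounds the Lipschitz constant of a depth-$t$ tanh network whose layers share one weight matrix.

\subsection{Deep Models for Control}
For $\dot x=Ax+f(x)$ with a common weight variance $\sigma_w^2$, the stability condition reads
\[
\sigma_w^{L+1}\Big(\prod_{l=1}^{L}\sqrt{n_l}\Big)\sup_{\omega}\|(i\omega I-A)^{-1}\|_F<1,
\]
with a margin independent of $n$. It states explicitly how width, depth and weight scale trade off against the plant. For example, let $A$ be symmetric, with a fraction $q$ of its eigenvalues at $-1$ and the rest at $-K<-1$. The threshold is then $g=(q+(1-q)/K^2)^{-1/2}$. Condition~\eqref{eqn:classical} requires $\operatorname{Lip}(f)<1$ regardless of $q>0$ and $K$.

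\section{Discussion on the Assumptions}
Our results concern high-dimensional states. They do not describe a two-dimensional plant such as the one simulated in~\cite{zhou}. The constants come from a covering argument and are not intended as numerical certificates. They may deteriorate with depth and as $\theta\to1$.

Smoothness makes the linearization error in Step~1 quadratic, and boundedness of $\phi_L$ supplies an absorbing ball. ReLU is therefore not covered. With nonzero biases, Theorem~\ref{thm:main} applies but need not be sharp, since saturation lowers the effective slope. Finally, we use the rotation invariance of Gaussian weights, and we make no claim about trained weights.

\section{Conclusion}
We have identified the threshold for global stability of a high-dimensional linear plant in feedback with a Gaussian DNN. It is a small-gain condition in which both gains are averaged over directions, yet the conclusion holds for every initial state and every bounded input. The directions that realize the Lipschitz constant can cause a bounded transient, but they cannot sustain an instability.

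\begin{thebibliography}{99}\small
\bibitem{ahmadian} Y.~Ahmadian, F.~Fumarola and K.~D. Miller. Properties of networks with partially structured and partially random connectivity. \emph{Phys. Rev. E} 91, 2015.
\bibitem{bag} G.~Ben Arous and A.~Guionnet. Large deviations for Langevin spin glass dynamics. \emph{Probab. Theory Related Fields} 102, 1995.
\bibitem{bolthausen} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.
\bibitem{bordenave} C.~Bordenave and M.~Capitaine. Outlier eigenvalues for deformed i.i.d. random matrices. \emph{Comm. Pure Appl. Math.} 69, 2016.
\bibitem{dick} J.~Dick, M.~Feischl and F.~Zehetgruber. High probability derivative bounds for random tanh neural networks on a hypercube. arXiv:2608.26526.
\bibitem{dirksen} S.~Dirksen, P.~Finke, P.~Geuchen, D.~St\"oger and F.~Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695.
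\bibitem{fazlyab} M.~Fazlyab, A.~Robey, H.~Hassani, M.~Morari and G.~J. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. \emph{NeurIPS}, 2019.
\bibitem{foias} C.~Foias and G.~Prodi. Sur le comportement global des solutions non-stationnaires des \'equations de Navier--Stokes en dimension 2. \emph{Rend. Sem. Mat. Univ. Padova} 39, 1967.
\bibitem{forti} M.~Forti and A.~Tesi. New conditions for global stability of neural networks with application to linear and quadratic programming problems. \emph{IEEE Trans. Circuits Syst. I} 42, 1995.
\bibitem{fk} Y.~V. Fyodorov and B.~A. Khoruzhenko. Nonlinear analogue of the May--Wigner instability transition. \emph{PNAS} 113, 2016.
\bibitem{geuchen} P.~Geuchen, D.~St\"oger, T.~Telaar and F.~Voigtlaender. Upper and lower bounds for the Lipschitz constant of random neural networks. arXiv:2311.01356.
\bibitem{jaeger} H.~Jaeger. The ``echo state'' approach to analysing and training recurrent neural networks. GMD Report 148, 2001.
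\bibitem{moynot} O.~Moynot and M.~Samuelides. Large deviations and mean-field theory for asymmetric random recurrent neural networks. \emph{Probab. Theory Related Fields} 123, 2002.
\bibitem{scs} H.~Sompolinsky, A.~Crisanti and H.~J. Sommers. Chaos in random neural networks. \emph{Phys. Rev. Lett.} 61, 1988.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wainrib} G.~Wainrib and J.~Touboul. Topological and dynamical complexity of random neural networks. \emph{Phys. Rev. Lett.} 110, 2013.
\bibitem{yildiz} I.~B. Yildiz, H.~Jaeger and S.~J. Kiebel. Re-visiting the echo state property. \emph{Neural Networks} 35, 2012.
\bibitem{zames} G.~Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. \emph{IEEE Trans. Automat. Control} 11, 1966.
\bibitem{zhang} B.~Zhang, D.~J. Miller and Y.~Wang. Nonlinear system modeling with random matrices: echo state networks revisited. \emph{IEEE Trans. Neural Netw. Learn. Syst.} 23, 2012.
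\bibitem{zhou} S.~Zhou and A.~P. Schoellig. An analysis of the expressiveness of deep neural network architectures based on their Lipschitz constants. arXiv:1912.11511.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:main}}
\subsection{Conventions and Sampling}
Constants $C,c>0$ may change from line to line and depend only on $L,\Lambda,\alpha,\theta,R$. It is essential that they do not depend on the horizon $T$, the step $\Delta$, the noise level $\eps$ or the number of queries $N$ introduced below. Other dependences are shown by subscripts. All auxiliary parameters are fixed before $n\to\infty$. An event is \emph{very likely} if its probability is at least $1-e^{-c'n}$ for $n\ge n'$, where $c'>0$ and $n'$ may depend on all fixed parameters. We put $|x|_4=(n^{-1}\sum_ix_i^4)^{1/4}$.

We use three standard facts~\cite{vershynin}. Let $Z$ be an $m\times N$ standard Gaussian matrix.
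\begin{itemize}
\item[(F1)] A $K$-Lipschitz function of $Z$ deviates by more than $t$ from its mean, or from its median, with probability at most $2e^{-ct^2/K^2}$.
\item[(F2)] $\Ebb\|Z\|\le\sqrt m+\sqrt N$.
\item[(F3)] For an $m\times m$ matrix $Q$, Chevet's inequality gives $\Ebb\sup_{\|v\|=1}\|QZv\|_{\ell^4}\le C\|Q\|(m^{1/4}+\sqrt N)$.
\end{itemize}
Thus the event $\cW=\{\max_l\|W_l\|\le C\}$ is very likely. All deterministic estimates below are made on $\cW$. There, $f$ and the $h_l$ are $C$-Lipschitz, and $|f|\le C$.

To treat both loops together, we use the sampled system
\begin{equation}
x_{t+\Delta}=A_\Delta x_t+\Delta\big(f(x_t)+Bu_t\big),\qquad t=0,\Delta,2\Delta,\dots,
\label{eqn:sampled}
\end{equation}
whose solutions we call \emph{orbits}. In discrete time, $\Delta=1$ and $A_\Delta=A$. In continuous time, $1/\Delta$ is a sufficiently large integer and $A_\Delta=e^{\Delta A}$. Let $a=\alpha+c_0$ for a small constant $c_0>0$, and define
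\[
G(t)=A_\Delta^{t/\Delta},\qquad(\cG q)_t=\Delta\sum_{0\le s<t}G(t-\Delta-s)q_s,\qquad
\widehat G(\omega)=\Delta\big(e^{(-a+i\omega)\Delta}I-A_\Delta\big)^{-1}
\]
for $\omega\in[-\pi/\Delta,\pi/\Delta]$. With $\bar\gamma=\sup_\omega\|\widehat G(\omega)\|_F/\sqrt n$, we have
\begin{equation}
\|A_\Delta-I\|\le C\Delta,\qquad\|G(t)\|\le Ce^{-(a+c)t},\qquad g\bar\gamma\le\frac{1+\theta}{2}.
\label{eqn:plant}
\end{equation}
The first two bounds follow from (A3). For the third, expand $\widehat G$ in its geometric series. It is bounded and $C$-Lipschitz in $a$ and $\omega$, and the first bound gives $\|\widehat G(\omega)\|\le C/\sqrt{1+\omega^2}$. In continuous time the series is a Riemann sum for $((-a+i\omega)I-A)^{-1}$, with error $O(\Delta)$ on bounded sets of $\omega$. Taking $c_0$, and in continuous time $\Delta$, small proves~\eqref{eqn:plant}. The same estimates show that the covering numbers of $\{\widehat G(\omega)\}$ in operator norm are bounded independently of $n$ and $\Delta$.

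Orbits with $|x_0|\le R$ satisfy $|x_t|\le C$ and $|x_{t+\Delta}-x_t|\le C\Delta$. By Gronwall's inequality, a continuous solution starting in this ball is within $C_T\Delta$, on $[0,T]$, of the orbit driven by the step averages of its input. Rounding the sampled input to a fine grid changes the orbit arbitrarily little on $[0,T]$. The number of grid inputs does not depend on $n$.

\subsection{Small Gain on the Subspaces Visited by a Trajectory}
A \emph{procedure} multiplies each $W_l$ by at most $N$ vectors, called queries. Each query is a measurable function of earlier answers and of randomness independent of the weights. Computing an orbit up to time $T$, from a fixed state with a fixed input, is a procedure.

Apply Gram--Schmidt to the queries to $W_l$ as they are made, and complete the result to $N$ orthonormal vectors by a fixed rule. Let $U_l$ have these vectors as columns, and put $\Gamma_l=W_lU_l$ and $\Gamma=(\Gamma_l)_{l\le L+1}$.

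By~\eqref{eqn:plant}, there is a constant $\delta>0$ such that the numbers $\kappa_l=g_l+\delta$ for $l\le L$ and $\kappa_{L+1}=g_{L+1}\bar\gamma+\delta$ have product at most $1-c$. We call $\Gamma$ \emph{$k$-regular} if there are subspaces $E_l\subseteq\Rbb^N$ of codimension at most $k$ such that
\[
\|\Gamma_l|_{E_l}\|\le\kappa_l\quad(l\le L),\qquad\sup_\omega\|\widehat G(\omega)\Gamma_{L+1}|_{E_{L+1}}\|\le\kappa_{L+1}.
\]
The last norm is taken on the complexification of $E_{L+1}$.

\begin{lemma}
\label{lem:frames}
For every procedure, the matrices $\Gamma_l$ are independent with independent $\mathcal N(0,\sigma_l^2)$ entries. For fixed $k,N$ and large $n$,
\[
\Pbb(\Gamma\text{ is not $k$-regular})\le e^{-c_1(k+1)n},
\]
where $c_1>0$ is independent of $k,N$ and $\Delta$.
\end{lemma}
\begin{proof}
Given the earlier answers, the restrictions of the $W_l$ to the orthogonal complements of their earlier queries remain independent Gaussian matrices. Each new column of $\Gamma_l$ is therefore a fresh Gaussian vector. This proves the first claim by induction.

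Let $Q$ be a fixed complex $n_l\times n_l$ matrix with $\|Q\|\le C$. The $N\times N$ matrix $\Gamma_l^{\top}Q^*Q\Gamma_l$ has mean $\sigma_l^2\|Q\|_F^2I$, and its entries have variance $O(1/n)$. Hence $\Ebb\|Q\Gamma_l\|\le\sigma_l\|Q\|_F+o(1)$. The sum of the $j+1$ largest singular values of $Q\Gamma_l$ is a $C\sqrt{(j+1)/n}$-Lipschitz function of the underlying standard Gaussians. By (F1), except with probability $2e^{-c(j+1)n}$, at most $j$ singular values exceed $\sigma_l\|Q\|_F+\delta/2$.

Apply this with $Q=I$ in every layer. In the last layer apply it also to each member of a sufficiently fine net of $\{\widehat G(\omega)\}$, of bounded cardinality $m_0$. Take $j=\lfloor k/(2m_0+2)\rfloor$. Let $E_l$ be orthogonal to the real and imaginary parts of all the exceptional right singular vectors. The bound for $Q=I$ extends the estimate from the net to every $\omega$.
\end{proof}

For $k$-regular $\Gamma$, let $\Pi_l$ be the orthogonal projection onto $U_lE_l^\perp$. It has rank at most $k$, and it vanishes if $k=0$. For a signal on $[0,T]$, put $\|q\|_a^2=\Delta\sum_te^{2at}|q_t|^2$.

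\begin{lemma}
\label{lem:gain}
Suppose that $\cW$ holds and $\Gamma$ is $k$-regular. Let signals $d,v,p_0,\dots,p_L$ satisfy $p_{l-1,t}\in\operatorname{range}U_l$ for $1\le l\le L+1$, and
\[
d=\cG W_{L+1}p_L+v,\qquad|p_{0,t}|\le|d_t|,\qquad|p_{l,t}|\le|W_lp_{l-1,t}|\quad(1\le l\le L).
\]
Then
\[
|d_t|\le|v_t|+Ce^{-at}\Big(\|v\|_a+\sum_{l=1}^{L+1}\|\Pi_lp_{l-1}\|_a\Big).
\]
\end{lemma}
\begin{proof}
Split $p_{l-1}$ using $\Pi_l$. For $l\le L$ this gives $\|p_l\|_a\le\kappa_l\|p_{l-1}\|_a+C\|\Pi_lp_{l-1}\|_a$. Extend $p_L$ by zero beyond $T$. Plancherel's identity for the weighted signals gives
\[
\|d\|_a\le\kappa_{L+1}\|p_L\|_a+C\|\Pi_{L+1}p_L\|_a+\|v\|_a .
\]
Since $\|p_0\|_a\le\|d\|_a$ and $\prod_l\kappa_l\le1-c$, the norm $\|p_L\|_a$ is at most $C$ times the bracket in the statement. Finally, $|(\cG W_{L+1}p_L)_t|\le Ce^{-at}\|p_L\|_a$ by~\eqref{eqn:plant} and Cauchy--Schwarz.
\end{proof}

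We use the lemma in two ways. For two trajectories, we take $d_t=y_t-y'_t$ and $p_{l,t}=h_l(y_t)-h_l(y'_t)$. For a linearized system, the $p_l$ are the linearized features.

\subsection{Every Orbit Is Shadowed by Many Noisy Orbits}
Let $0<\eps\le1$ and $\eps_t=\eps e^{-3at/2}$. The \emph{noisy orbit} determined by $(y_0,\zeta)$ is
\begin{equation}
y_{t+\Delta}=A_\Delta y_t+\Delta\big(f(y_t)+Bu_t\big)+\sqrt\Delta\,\eps_t\zeta_t .
\label{eqn:noisy}
\end{equation}
Its noise response is $\nu_t=\sqrt\Delta\sum_{s<t}G(t-\Delta-s)\eps_s\zeta_s$. Let $\mu$ be the product of Lebesgue measure for $y_0$ and standard Gaussian measure for $\zeta=(\zeta_t)_{t<T}$.

A family of \emph{gates} consists of diagonal matrices $D_{l,t}$, $0\le l\le L$, with entries in $[-1,1]$. The associated linear system is
\begin{equation}
\xi_{t+\Delta}=A_\Delta\xi_t+\Delta\,\xi_{L+1,t}+\sqrt\Delta\,\eps_t\zeta_t,\qquad
\xi_{0,t}=\xi_t,\quad\xi_{l,t}=W_lD_{l-1,t}\xi_{l-1,t},
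\label{eqn:linear}
\end{equation}
with an independent initial state $\xi_0\sim\mathcal N(0,\eps^2I)$.

\begin{lemma}
\label{lem:bulk}
Fix $\Delta,T$. Very likely, the weights have the following property. For every family of gates, with probability $1-o(1)$ over $(\xi_0,\zeta)$,
\begin{equation}
|\xi_{l,t}|_4\le C\eps e^{-at}\qquad(0\le l\le L,\ t\le T).
\label{eqn:bulk}
\end{equation}
The $o(1)$ term is uniform in the gates.
\end{lemma}
\begin{proof}
By linearity, take $\eps=1$. First fix the gates, so that~\eqref{eqn:linear} is a procedure. The vector $v_t=G(t)\xi_0+\nu_t$ is Gaussian with covariance at most $Ce^{-2(a+c)t}I$. With probability $1-o(1)$, therefore, $|v_t|\le|v_t|_4\le Ce^{-(a+c)t}$ for all $t\le T$. Lemmas~\ref{lem:frames} and~\ref{lem:gain}, with $k=0$, give $|\xi_t|\le Ce^{-at}$. Hence $|\xi_{l,t}|\le Ce^{-at}$ for all $l$.

By (F1) and (F3), with probability $1-o(1)$,
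\[
|QW_lp|_4\le C\|Q\|\,|p|\qquad\text{for all }p\in\operatorname{range}U_l,
\]
for $Q=I$ and, in the last layer, for each $Q=G(t)$ with $t\le T$. This gives~\eqref{eqn:bulk} for $l\ge1$. For $l=0$, use $\xi=v+\cG\xi_{L+1}$ and~\eqref{eqn:plant}. Thus, for fixed gates, \eqref{eqn:bulk} has joint probability $1-o(1)$, uniformly in their choice.

We now make the statement simultaneous. For given $l,t$, write $\xi_{l,t}=M(W,D)Z$ with $Z=(\xi_0,\zeta)$, and set $\Phi(W,D)=\Ebb_Z|MZ|_4$. On $\cW$ we have $\|M\|\le C_{\Delta,T}$. So $|MZ|_4$ is $C_{\Delta,T}n^{-1/4}$-Lipschitz in $Z$, and it equals $\Phi+o(1)$ with probability $1-o(1)$, uniformly in $W\in\cW$ and $D$. It follows that $\Phi\le Ce^{-at}$ with probability $1-o(1)$ for each fixed $D$.

The matrix $M$ is built from a bounded number of products of bounded matrices. For $W,W'\in\cW$, telescoping these products gives
\[
\Phi(W,D)-\Phi(W',D)\le n^{-1/4}\|M(W,D)-M(W',D)\|_F\le C_{\Delta,T}n^{-1/4}\sum_j\|W_j-W_j'\|_F .
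\]
Since $\sigma_j\le C/\sqrt n$, the function $\Phi$ is $C_{\Delta,T}n^{-3/4}$-Lipschitz in the standard Gaussians defining $W$. Extend it from $\cW$ with the same Lipschitz constant and apply (F1) about the median. We obtain
\[
\Pbb\big(\cW\text{ and }\Phi(W,D)>2Ce^{-at}\big)\le2\exp(-c_{\Delta,T}\,n^{3/2}).
\]
Finally, $\Ebb|MZ|_4\le C\|M\|$ for any matrix $M$ with at most $\Lambda n$ rows. So $\Phi$ is $C_{\Delta,T}$-Lipschitz in the gates for the maximum norm. A sufficiently fine net of gates has $\exp(C_{\Delta,T}n)$ elements, and a union bound completes the proof.
\end{proof}

Put $V_\eps=(2\pi e\eps^2)^{n/2}$. Up to a factor $e^{o(n)}$, this is the volume of the ball $\{|y|\le\eps\}$.

\begin{lemma}[Shadowing]
\label{lem:shadow}
Fix $\Delta,T,\eps$. Very likely, the following holds for every input and every orbit $x$. The set of $(y_0,\zeta)$ for which
\begin{equation}
|y_0-x_0|\le\eps+\eps^2,\qquad|y_t-x_t|\le C\eps e^{-at},\qquad|\nu_t|\le C\eps e^{-(a+c)t}\qquad(t\le T)
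\label{eqn:shadow}
\end{equation}
has $\mu$-measure at least $V_\eps e^{-C\eps^2n}$.
\end{lemma}
\begin{proof}
Fix weights in $\cW$ with the property in Lemma~\ref{lem:bulk}. Take as gates the derivatives of the activations along $x$, let $\xi$ solve~\eqref{eqn:linear}, and put $y=x+\xi$. Define
\[
r_t=f(x_t+\xi_t)-f(x_t)-Df(x_t)\xi_t,\qquad w_t=\sqrt\Delta\,r_t/\eps_t .
\]
Then $y$ is exactly the noisy orbit determined by $(y_0,\zeta')$, where $\zeta'=\zeta-w$.

For scalars $z,\xi,r$, the quantity $\phi_l(z+\xi+r)-\phi_l(z)-\phi_l'(z)\xi$ is bounded in absolute value by that of $r$ plus $\Lambda\xi^2$. Induction over the layers gives $|r_t|\le C\sum_{l\le L}|\xi_{l,t}|_4^2$. On the event~\eqref{eqn:bulk}, we thus have $|r_t|\le C\eps^2e^{-2at}$ and
\[
\sum_t\|w_t\|^2\le C\eps^2n\,\Delta\sum_te^{-at}\le C\eps^2n .
\]
The noise response of $\zeta'$ is that of $\zeta$ minus $\cG r$. Hence $(y_0,\zeta')$ satisfies~\eqref{eqn:shadow} with probability $1-o(1)$.

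The vector $w_t$ depends only on $\xi_0$ and on the $\zeta_s$ with $s<t$. This has two consequences. First, the map $(\xi_0,\zeta)\mapsto(y_0,\zeta')$ is a bijection preserving Lebesgue measure. Second, $\langle\zeta_t,w_t\rangle$ is conditionally Gaussian with variance $\|w_t\|^2$, so $\sum_t\langle\zeta_t,w_t\rangle=o(n)$ with probability $1-o(1)$. The density of $\mu$ at $(y_0,\zeta')$, divided by the probability density of $(\xi_0,\zeta)$, is
\[
(2\pi\eps^2)^{n/2}\exp\Big(\frac{\|\xi_0\|^2}{2\eps^2}+\sum_t\langle\zeta_t,w_t\rangle-\frac12\sum_t\|w_t\|^2\Big).
\]
With probability $1-o(1)$ this is at least $V_\eps e^{-C\eps^2n-o(n)}$. Integrating over the intersection of these events proves the lemma.
\end{proof}

\subsection{Every Orbit Nearly Returns}
\begin{lemma}[Recurrence]
\label{lem:return}
For every $\eta>0$ and every positive integer $T_1$ there is $T_0$, independent of $\Delta$, with the following property. For a fixed input, it is very likely that every orbit with $|x_0|\le R$ has times $s<s'\le T_0$ with $s'-s\ge T_1$ and $|x_{s'}-x_s|\le\eta$.
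\end{lemma}
\begin{proof}
Take $\eps=1$ and a horizon $T_0$ to be chosen. For each $y_0$, computing~\eqref{eqn:noisy} is a procedure. By Lemma~\ref{lem:frames} and Fubini's theorem,
\[
\Ebb\,\mu\{(y_0,\zeta):|y_0|\le R+2,\ \Gamma\text{ is not $k$-regular}\}\le e^{Cn}e^{-c_1(k+1)n}.
\]
Choose $k$ large, independently of $T_0$ and $\Delta$. By Markov's inequality, this set very likely has smaller measure than the lower bound in Lemma~\ref{lem:shadow}. Every orbit $x$ with $|x_0|\le R$ then has a noisy orbit $y$ that satisfies~\eqref{eqn:shadow} and has $k$-regular $\Gamma$. Fix such a $y$ and its projections $\Pi_l$.

Let $\tau$ be a large integer. To each of the times $s_i=i(\tau+T_1)$, $1\le i\le m$, attach the function
\[
t\longmapsto\Big(\Pi_1h_0(x_{s_i+t}),\dots,\Pi_{L+1}h_L(x_{s_i+t}),\ \Delta\sum_{0\le r<t}u_{s_i+r}\Big),\qquad0\le t\le\tau .
\]
We measure the features in $|\cdot|$ and the last component in $\|\cdot\|$. These functions are bounded by $C\tau$ and are $C$-Lipschitz. They take values in one space of dimension at most $(L+1)k+\Lambda$. For any $\eta'>0$, two of them, say $i<j$, are therefore uniformly within $\eta'$ once $m\ge m(k,\tau,\eta')$.

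Apply Lemma~\ref{lem:gain} on $[0,\tau]$ to $d_t=y_{s_i+t}-y_{s_j+t}$. The corresponding $v$ is
\[
v_t=G(t)(d_0-\nu_{s_i}+\nu_{s_j})+\nu_{s_i+t}-\nu_{s_j+t}+\big(\cG B(u_{s_i+\cdot}-u_{s_j+\cdot})\big)_t .
\]
Summation by parts and~\eqref{eqn:plant} bound the last term by $C\eta'$. Using~\eqref{eqn:shadow} and $s_i\ge\tau$, we get
\[
|v_t|\le Ce^{-(a+c)t}+C\eta',\qquad|\Pi_lp_{l-1,t}|\le\eta'+Ce^{-a(\tau+t)} .
\]
Take $\eta'=e^{-a\tau}$. All the weighted norms in Lemma~\ref{lem:gain} are then at most $C$. Thus $|d_\tau|\le Ce^{-a\tau}$, and so $|x_{s_i+\tau}-x_{s_j+\tau}|\le Ce^{-a\tau}$. Choose $\tau$ to make this at most $\eta$, then $m$, and finally $T_0=s_m+\tau$. These choices are not circular, because $k$ does not depend on $T_0$.
\end{proof}

\subsection{An Orbit That Nearly Returns Forgets Its Initial State}
For a given input, the \emph{reference orbit} $x^\circ$ is the orbit with $x^\circ_0=0$.

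\begin{proposition}
\label{prop:sync}
Fix $\Delta,T$ and an input. Very likely, every orbit with $|x_0|\le R$ satisfies
\[
|x_t-x_t^\circ|\le Ce^{-at}\qquad(t\le T),
\]
where $C$ is independent of $\Delta$ and $T$.
\end{proposition}
\begin{proof}
We will choose a small constant $\eps$ and then a large constant $T_1$. Let $T_0$ be given by Lemma~\ref{lem:return} with $\eta=\eps^2$. We may assume $T\ge T_0$. The number of pairs $(s,s')$ in that lemma does not depend on $n$, so it suffices to treat one fixed pair.

Consider the procedure that computes $x^\circ$ on $[0,T]$ and then a noisy orbit on $[s,T]$ from a prescribed state $y_s$. The noise schedule starts at time $s$. By variation of constants,
\begin{equation}
y_{s'}-G(s'-s)y_s-\nu_{s'-s}\in\cV(\Gamma):=(\cG Bu_{s+\cdot})_{s'-s}+\sum_{t\le T}\operatorname{range}\big(G(t)\Gamma_{L+1}\big),
\label{eqn:affine}
\end{equation}
because every $f(y_t)$ lies in the range of $\Gamma_{L+1}$. The affine space $\cV(\Gamma)$ is a function of $\Gamma$ alone, and its dimension is bounded independently of $n$.

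Let $x$ be an orbit with $|x_0|\le R$ and $|x_{s'}-x_s|\le\eps^2$. Let $y$ shadow it from time $s$ in the sense of~\eqref{eqn:shadow}. Then $|y_s|\le R_1$ for a constant $R_1$, and~\eqref{eqn:affine} gives
\[
\operatorname{dist}(y_s,\cV(\Gamma))\le|y_s-x_s|+|x_s-x_{s'}|+Ce^{-aT_1}\le\eps+3\eps^2
\]
once $T_1$ is large. Distances here are measured in $|\cdot|$. Hence $y_s$ belongs to the tube
\[
\mathcal T(\Gamma)=\{y:|y|\le R_1,\ \operatorname{dist}(y,\cV(\Gamma))\le\eps+3\eps^2\}.
\]
This tube lies in the product of a ball of bounded dimension and a ball of $|\cdot|$-radius $\eps+3\eps^2$. Its volume is therefore at most $V_\eps e^{3\eps n+o(n)}$, for every $\Gamma$.

By Lemma~\ref{lem:frames}, the law of $\Gamma$ does not depend on $y_s$. Let $\widetilde\Gamma$ have this law. Two applications of Fubini's theorem give
\begin{align*}
\Ebb\,\mu\{(y_s,\zeta):y_s\in\mathcal T(\Gamma),\ \Gamma\text{ not $0$-regular}\}
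&=\int_{\Rbb^n}\Pbb\big(y\in\mathcal T(\widetilde\Gamma),\ \widetilde\Gamma\text{ not $0$-regular}\big)\,dy\\
&=\Ebb\big[\operatorname{vol}\mathcal T(\widetilde\Gamma)\,;\ \widetilde\Gamma\text{ not $0$-regular}\big]\\
&\le V_\eps\,e^{3\eps n-c_1n+o(n)} .
\end{align*}
Choose $\eps$ so that $3\eps+C\eps^2\le c_1/2$, with $C$ from Lemma~\ref{lem:shadow}. By Markov's inequality, the set on the left very likely has measure less than $V_\eps e^{-C\eps^2n}$. It then cannot contain all the noisy orbits that shadow any one of the orbits $x$ above.

Each such $x$ is thus shadowed by a noisy orbit $y$ with $0$-regular $\Gamma$. Apply Lemma~\ref{lem:gain} from time $s$ to $d=y-x^\circ$. Here $v_t=G(t)(y_s-x_s^\circ)+\nu_t$, so $|v_t|\le Ce^{-(a+c)t}$. We obtain $|y_t-x_t^\circ|\le Ce^{-a(t-s)}$ for $s\le t\le T$. By~\eqref{eqn:shadow}, the same holds for $x$. Since $s\le T_0$, where $T_0$ is now a constant, and since orbits are bounded, the proposition follows.
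\end{proof}

\subsection{Contraction for All Times}
Proposition~\ref{prop:sync} concerns a bounded horizon and distances of order one in $|\cdot|$. The next lemma controls infinitesimal differences, including those concentrated on a few neurons.

\begin{lemma}
\label{lem:jacobian}
For every positive integer $\tau$ there is an integer $t_1$ such that the following is very likely. Along every solution of~\eqref{eqn:loop} with $|x(0)|\le R$, under any input, the derivative $J$ of the state transition map from time $t_1$ to time $t_1+\tau$ satisfies $\|J\|\le Ce^{-a\tau}$. The constant $C$ is independent of $\tau$.
\end{lemma}
\begin{proof}
\emph{Sampling.} In continuous time, divide $[t_1,t_1+\tau]$ into intervals of length $\Delta$. Draw a time $s_j$ uniformly from each interval, independently, and form the time-ordered product
\[
J'=\prod_j\big(A_\Delta+\Delta\,Df(x(s_j))\big).
\]
The mean of the $j$th factor differs from the exact propagator on that interval by at most $C\Delta^2$. By independence, $\|J\|\le\Ebb\|J'\|+C_\tau\Delta$, where the expectation is over the $s_j$. Fix $\Delta$ with $C_\tau\Delta\le e^{-a\tau}$. It suffices to bound $\|J'\|$ for all choices of the $s_j$. In discrete time, $J$ already has this form with $\Delta=1$.

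\emph{Reduction to few gate families.} Let $\rho>0$ be small. Choose $t_1$ so that the bound in Proposition~\ref{prop:sync} is at most $\rho/2$ for $t\ge t_1$. Apply that proposition on $[0,t_1+\tau]$, with a sufficiently small step $\Delta'$ in continuous time, to all inputs in a sufficiently fine grid. Very likely, for every solution there are a grid input and grid times $s_j'$ such that $|x(s_j)-x^\circ_{s_j'}|\le\rho$ for all $j$. The number of possible grid choices does not depend on $n$.

By (A2), the diagonals of the gates at $x(s_j)$ and at $x^\circ_{s_j'}$ differ by at most $C\rho$ in $|\cdot|$. So they differ by more than $\sqrt\rho$ in at most $C\rho n$ positions per layer. Start from the gates at $x^\circ_{s_j'}$. In those positions, overwrite them by the true values rounded to a $\sqrt\rho$-net of $[-1,1]$. The resulting product $J''$ satisfies $\|J''-J'\|\le C_{\tau,\Delta}\sqrt\rho$.

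Call the grid input, the grid times, the overwritten positions and their values a \emph{label}. For large $n$ there are at most $\exp(C_{\tau,\Delta}\,\rho\log(1/\rho)\,n)$ labels. Choose $\rho$ so that this is at most $e^{c_1n/4}$ and $\|J''-J'\|\le e^{-a\tau}$.

\emph{One label.} Fix a label and an independent standard Gaussian vector $z$. Computing the reference orbit and then $J''z$ is a procedure. Lemmas~\ref{lem:frames} and~\ref{lem:gain}, with step $\Delta$, $k=0$ and $v_t=G(t)z$, give
\[
\Pbb\big(\cW\text{ and }\|J''z\|>Ce^{-a\tau}\|z\|\big)\le e^{-c_1n}.
\]
Fix $0<\beta\le1/2$ with $\beta^2\le c_1/2$. Given the weights, $z/\|z\|$ has inner product at least $\beta$ with a top right singular vector of $J''$ with probability $(1-\beta^2)^{n/2}e^{-o(n)}\ge e^{-\beta^2n}$. In that case $\|J''z\|\ge\beta\|J''\|\|z\|$. Therefore
\[
\Pbb\big(\cW\text{ and }\|J''\|>C\beta^{-1}e^{-a\tau}\big)\le e^{-c_1n/2}.
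\]
A union bound over the labels proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\cW$, every solution satisfies
\begin{equation}
|x(t)|\le\Lambda e^{-(\alpha+1/\Lambda)t}|x(0)|+C .
\label{eqn:absorb}
\end{equation}
Let $R_2$ be a constant. Solutions starting in the ball of radius $R_2$ stay in a ball of some radius $R_3$. Apply Lemma~\ref{lem:jacobian} with $R_3$ in place of $R$, and choose $\tau$ so that $Ce^{-a\tau}\le e^{-(\alpha+c_0/2)\tau}$. The event in that lemma covers all initial states in the ball and all inputs. It therefore applies to every time shift of a solution, and hence to every window $[t_1+j\tau,t_1+(j+1)\tau]$.

By the chain rule, the derivative of $x(0)\mapsto x(t)$ has norm at most $Ce^{-(\alpha+c_0/2)t}$ on the ball of radius $R_2$, for all $t\ge0$. The ball is convex, so~\eqref{eqn:main} holds for any two initial states in it. Taking $R_2\ge2R$ settles the case $|x(0)|\le2R$.

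If $|x(0)|>2R$, then $|x(0)|\le2|x(0)-x'(0)|$. Put $t_*=\lceil\log|x(0)|/(\alpha+1/\Lambda)\rceil$. By~\eqref{eqn:absorb},
\[
|x(t)|+|x'(t)|\le Ce^{-(\alpha+1/\Lambda)t}|x(0)|\qquad(t\le t_*).
\]
This proves~\eqref{eqn:main} up to time $t_*$. It also places both states at time $t_*$ in a fixed ball, which we may take to be the ball of radius $R_2$. Applying the preceding estimate from time $t_*$ proves~\eqref{eqn:main} for all $t$.

All auxiliary parameters have now been fixed in terms of $L,\Lambda,\alpha,\theta,R$. The failure probability is therefore at most $Ce^{-cn}$, where $C$ is enlarged to cover small $n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}: Connection to the Linearized Loop}
The derivative of $f$ at zero is $M=W_{L+1}\cdots W_1$. The resolvent of $A$ vanishes at infinity, and $g\gamma_0\ge1$. By continuity there is a deterministic point $s$ such that $Q=(sI-A)^{-1}$ satisfies $g\|Q\|_F=\sqrt n$. This point lies in the closed right half-plane in continuous time, and on or outside the unit circle in discrete time. By (A3), $\|Q\|$ is bounded independently of $n$.

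If~\eqref{eqn:main} holds near zero, then $\|e^{t(A+M)}\|\le Ce^{-ct}$, or $\|(A+M)^t\|\le Ce^{-ct}$ in discrete time. On $\cW$, the matrix
\[
(I-QM)^{-1}=I+(sI-A-M)^{-1}M
\]
then has norm at most some $K$ independent of $n$.

Fix an integer $m$ and a real vector $v_0$ with $\|v_0\|=1$, and let $v_j=(QM)^jv_0$ for $j\le m$. Querying real and imaginary parts separately makes this a procedure. By Lemma~\ref{lem:frames} and the variance estimate in its proof, in probability,
\[
\Gamma_l^{\top}\Gamma_l=g_l^2I+o(1),\qquad
\Gamma_{L+1}^{\top}Q^*Q\Gamma_{L+1}=g_{L+1}^2\frac{\|Q\|_F^2}{n}I+o(1),\qquad
v_0^{\top}Q\Gamma_{L+1}=o(1).
\]
Consequently $\langle v_{i+1},v_{j+1}\rangle=\langle v_i,v_j\rangle+o(1)$ and $\langle v_0,v_{j+1}\rangle=o(1)$. The vectors $v_0,\dots,v_m$ are thus asymptotically orthonormal. For $w=\sum_{j<m}v_j$, we have $\|w\|\to\sqrt m$, while $\|(I-QM)w\|=\|v_0-v_m\|\to\sqrt2$. Taking $m>2K^2$ contradicts $\|(I-QM)^{-1}\|\le K$ with probability tending to one. \qed

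\end{document}
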